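# Which partitions arise in two-parameter sensitivity analysis of linear semi-infinite programs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the partitions that a linear semi-infinite program can induce on the parameter plane when one parameter moves the cost vector and another moves the right-hand side. First, the set of data at which the primal (or dual) optimal value is finite is split, with no regularity assumption, into maximal products of cones on which this value is bilinear. On a two-parameter slice the pieces are rectangles, segments and points. A prescribed partition of an open rectangle into such pieces, possibly uncountably many, is realizable on every relatively compact subrectangle if and only if it satisfies a combinatorial condition on rectangles and a local finite-energy condition. Two variables always suffice. For finite partitions of a bounded rectangle the criterion is purely combinatorial, and it characterizes the arrangements of optimal partition invariancy regions in bi-parametric linear programming. For infinite partitions, realizability can be lost under a monotone rescaling of the two parameters.

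**Key words** Sensitivity analysis, linear semi-infinite programming, optimal partition, saddle function, rectangle tiling.

## 1 Introduction

Given a partition of the plane of two parameters, one perturbing the cost vector and the other the right-hand side (RHS), we ask whether it consists of the regions of bilinearity of the optimal value of some linear semi-infinite programming (LSIP) problem.

The question comes from Goberna, Terlaky and Todorov [6], who use two kinds of partitions. Their linearity cones always exist, but concern perturbations of the cost alone. Their optimal partitions handle simultaneous perturbations, but need not exist. In ordinary linear programming (LP), the regions on which the optimal partition is constant are studied in [1], [8] and [9], and conic extensions appear in [12] and [15]. The closest work is [5], which shows that the invariancy regions of a bi-parametric LP problem are separated by horizontal and vertical lines. These papers describe the regions of a given problem. To our knowledge the inverse question has not been considered, even in LP.

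Let $T$ be an arbitrary index set and let $a_i\in\mathbb R^n$, $i\in T$. For $z\in\mathbb R^n$ and $w\in\mathbb R^T$ we consider

$$P(z,w):\quad \text{Inf}\ \ z'x\quad\text{s.t.}\quad a_i'x\ge w_i,\ i\in T,$$

$$D(z,w):\quad \text{Sup}\ \sum_{i\in T}\lambda_iw_i\quad\text{s.t.}\quad\sum_{i\in T}\lambda_ia_i=z,\ \ \lambda\ge0,$$

where $\lambda$ has finite support. Equations can be written as pairs of inequalities. The letter $v$ stands for either of the optimal value functions $v^P$ and $v^D$. Each is concave in $z$, convex in $w$, and positively homogeneous in each argument. Nominal data $(c,b)$ and directions $(d,f)$ define the *slice*

$$\varphi(s,t)=v(c+sd,\,b+tf).\tag{1}$$

A convex subset of a real linear space is *relatively open* if every closed segment in it can be prolonged, within the set, beyond both endpoints. In the $(s,t)$-plane, *rectangles* and *segments* are parallel to the axes and open, unless stated otherwise. In particular, the sides of a rectangle do not include its corners. We write $Q\Subset\Omega$ if $Q$ is bounded and $\operatorname{cl}Q\subset\Omega$.

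A *saddle function* is a finite function that is concave in $s$ and convex in $t$. It is *biaffine* if it is affine in each variable. Saddle functions on a rectangle are locally Lipschitz, and uniformly bounded families of them are equi-Lipschitz on compact sets [13, Theorems 35.1 and 35.2]. The transformation $\varphi(s,t)\mapsto-\varphi(t,s)$ preserves saddle functions, so every statement has a counterpart with the two directions exchanged.

Section 2 extends linearity cones to simultaneous perturbations. Section 3 derives two necessary conditions on the partition induced by a slice. Section 4 proves the main result, Proposition 4, which says that they are sufficient on relatively compact subrectangles. Section 5 treats finite partitions and LP, and Section 6 draws the conclusions.

## 2 Bilinearity cones of the optimal value functions

**Lemma 1** *Let $\varphi$ be a saddle function on a rectangle $I\times J$.*

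(i) *If $\varphi(\cdot,t_0)$ and $\varphi(s_0,\cdot)$ are affine for some $(s_0,t_0)\in I\times J$, then $\varphi$ is biaffine.*

(ii) *If $\varphi$ is affine on each side of a rectangle $R\Subset I\times J$, then it is biaffine on $R$.*

**Proof:** (i) We may assume that $(s_0,t_0)=(0,0)$ and that $\varphi$ vanishes on both axes. Then $\varphi(s,t)/s$ is nonincreasing in $s\neq0$, and $\varphi(s,t)/t$ is nondecreasing in $t\ne0$. Put $\rho(s,t)=\varphi(s,t)/(st)$. For $s_-<0<s_+$ and $t_-<0<t_+$ we obtain

$$\rho(s_+,t_+)\le\rho(s_-,t_+)\le\rho(s_-,t_-)\le\rho(s_+,t_-)\le\rho(s_+,t_+).$$

Hence $\rho$ is constant.

(ii) Subtract the biaffine function that interpolates $\varphi$ at the corners. The difference vanishes on the boundary of $R$. On $R$ it is nonnegative by concavity in $s$ and nonpositive by convexity in $t$. □

The opposite curvatures are essential in (i), as the separately convex function $|st|$ shows.

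The next lemma is a dimension-free form of [6, Propositions 2 and 3]. Its proof uses the known decomposition of a convex set into parts [2].

**Lemma 2** *Let $g$ be a convex or concave extended real function on a real linear space, with $g(y)$ finite. There is a largest relatively open convex set $L(g;y)$ containing $y$ on which $g$ is finite and affine. These sets partition the set where $g$ is finite, and they are cones if $g$ is positively homogeneous.*

**Proof:** Let $g$ be convex, with epigraph $G$. For $p,q\in G$, write $p\sim q$ if $p=q$ or $[p,q]$ can be prolonged in $G$ beyond both endpoints. Equivalently, each of $(p,1)$ and $(q,1)$ is dominated by a positive multiple of the other, in the order defined by the cone generated by $G\times\{1\}$. Thus $\sim$ is an equivalence relation. Its classes are convex and relatively open, and every relatively open convex subset of $G$ lies in one class.

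The class of $(y,g(y))$ lies in the graph of $g$. Otherwise $(y,g(y))$ would be a proper convex combination of two points of $G$, one of which could be lowered, and this would give $g(y)<g(y)$. The projection of this class is the required set. In the homogeneous case, $g$ is affine on the open ray through any point where it is finite, which gives the last assertion. □

**Proposition 1** *The set where $v$ is finite is partitioned into products $Z\times W$ of relatively open convex cones on which $v$ is biaffine. The product containing $(z,w)$ is given by*

$$Z=L(v(\cdot,w);z),\qquad W=L(v(z,\cdot);w).\tag{2}$$

*Every product of relatively open convex sets on which $v$ is finite and biaffine lies in one of them.*

**Proof:** We first check that $v$ is finite on $Z\times W$. Let $v=v^P$ and $\bar z\in Z$. Every element of $W$ gives a consistent primal system, so $v(\bar z,\cdot)<+\infty$ on $W$. This convex function is finite at the point $w$ of the relatively open set $W$, so it is finite on $W$. For $v^D$, exchange the roles of the arguments.

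Let $(\bar z,\bar w)\in Z\times W$, and let $\bar Z,\bar W$ be its sets (2). Apply Lemma 1(i) to the product of an open segment of $Z$ through $z$ and an open segment of $W$ containing $w$ and $\bar w$. It shows that $v(\cdot,\bar w)$ is affine on every open segment of $Z$ through $z$ (this is trivial if $\bar w=w$). Hence $Z\subset L(v(\cdot,\bar w);z)=\bar Z$. Similarly $W\subset\bar W$.

In particular $(z,w)\in\bar Z\times\bar W$, and the same argument gives the reverse inclusions. The products therefore form a partition, and $v$ is biaffine on each. Their maximality follows from (2). □

We call these products the *bilinearity cones* of $v$. Along any line segment in one of them, $v$ is a polynomial of degree at most two. In [6, Proposition 9] such behavior is derived from a common optimal partition. Here neither optimal solutions nor a zero duality gap are required.

If $T$ is finite and $v(z,w)$ is finite, there is an optimal pair $(x,\lambda)$ for which $B=\{i: a_i'x>w_i\}$ and $N=\{i:\lambda_i>0\}$ partition $T$ [7]. This *maximal optimal partition* is determined by the primal optimal set, and also by the dual one. The following fact is essentially known (see [1], [8]).

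**Proposition 2** *If $T$ is finite, two pairs of data with finite value lie in the same bilinearity cone if and only if they have the same maximal optimal partition.*

**Proof:** Let $(z,w),(\bar z,\bar w)\in Z\times W$. If $x$ solves $P(z,w)$, the affine function $y\mapsto y'x-v(y,w)$ is nonnegative on $Z$ and vanishes at $z$, so it vanishes on $Z$. By symmetry, $P(z,w)$ and $P(\bar z,w)$ have the same optimal set. The same argument applies to $D(\bar z,w)$ and $D(\bar z,\bar w)$, so the partitions coincide.

Conversely, let $(x,\lambda)$ and $(\bar x,\bar\lambda)$ exhibit the same maximal optimal partition. For $s,t$ in a neighborhood of $[0,1]$, the pair $(x+t(\bar x-x),\lambda+s(\bar\lambda-\lambda))$ is feasible and complementary for the data $(z+s(\bar z-z),w+t(\bar w-w))$. The optimal value is then biaffine in $(s,t)$, and Proposition 1 applies. □

## 3 Diagrams and channels

A *box partition* $\mathcal P$ of a rectangle $\Omega$, possibly unbounded, is a partition into *cells*, each of which is a rectangle, a segment or a point. Its trace on a rectangle $Q\subset\Omega$ is denoted by $\mathcal P|_Q$. A segment is *broken* if it is not contained in a cell. Let

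$$X_t=\{s:\ \text{the cell of }(s,t)\text{ is a point or a vertical segment}\}.$$

This set is relatively closed, and $I\times\{t\}$ is broken exactly when $I$ meets $X_t$. A box partition is determined by its broken segments.

If $\varphi$ is a saddle function on $\Omega$, the proof of Proposition 1 shows that the sets $L(\varphi(\cdot,t);s)\times L(\varphi(s,\cdot);t)$ form a box partition. We call it the *diagram* of $\varphi$. Its broken segments are those on which $\varphi$ is not affine. For a finite slice (1), its cells are the traces of the bilinearity cones.

A *vertical channel* of $\mathcal P$ consists of a closed rectangle $[\ell,r]\times[t_-,t_+]\subset\Omega$, called its *frame*, and of probability measures $\mu_t$ supported in $[\ell,r]\cap X_t$, for $t_-\le t\le t_+$. We require that the distribution functions $u(t)=\mu_t([\ell,\cdot\,])$ form an absolutely continuous curve in $L^2(\ell,r)$ with finite *energy*

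$$\int_{t_-}^{t_+}\|\dot u(t)\|^2\,dt<\infty .$$

Norms and inner products are those of $L^2(\ell,r)$. The channel *crosses* the segment $I\times\{t_0\}$ if $[\ell,r]\subset I$ and $t_-<t_0<t_+$. Horizontal channels are defined symmetrically. The simplest channels are the constant ones, $\mu_t=\delta_{s_0}$, which exist when $s_0\in X_t$ for all $t$ near $t_0$.

We consider two conditions on $\mathcal P$.

**(R)** *Every rectangle $R\Subset\Omega$ with no broken side is contained in a cell.*

**(C)** *Every broken horizontal segment is crossed by a vertical channel, and every broken vertical segment by a horizontal channel.*

**Lemma 3** *Let $\varphi\ge0$ be a saddle function on $I\times J$, let $[\ell,r]\subset I$, and put $k(t)=\min_{[\ell,r]}\varphi(\cdot,t)$. The distributional derivative $\varphi_{st}$ is square integrable on compact subsets of $[\ell,r]\times J$. Moreover, there are a constant $M$, depending only on $I,\ell,r$, and a convex function $H$ on $J$ such that*

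$$\|\varphi_s(\cdot,t)\|\le Mk(t),\qquad 0\le H(t)\le M^2k(t)^2,\qquad H''\ge\|\varphi_{st}(\cdot,t)\|^2,$$

*the last inequality holding in the sense of distributions.*

**Proof:** Take a smooth $\psi\ge0$, equal to $1$ on $[\ell,r]$ and supported in a compact interval $I_1\subset I$. Take $\delta>0$ with $I_1+[-2\delta,2\delta]\subset I$. A nonnegative concave function $h$ on $I_1+[-\delta,\delta]$ satisfies $|h'|\le h/\delta$ on $I_1$, and hence $\max_{I_1}h\le(1+|I_1|/\delta)\min_{I_1}h$. Put $m=\max|\psi'|/\delta$ and

$$H(t)=\frac12\int_{I_1}\left(\psi\varphi_s^2+m\varphi^2\right)ds .$$

The first two estimates follow. If $\varphi$ is smooth, an integration by parts gives

$$H''=\int_{I_1}\left[\psi\varphi_{st}^2+m\varphi_t^2+\left(m\varphi-\psi'\varphi_s-\psi\varphi_{ss}\right)\varphi_{tt}\right]ds\ \ge\ \|\varphi_{st}\|^2,$$

because $m\varphi\ge|\psi'\varphi_s|$ and $\varphi_{ss}\le0\le\varphi_{tt}$.

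In general, mollify $\varphi$. The mollified functions are nonnegative saddle functions, and their functions $H$ converge pointwise and locally boundedly to that of $\varphi$. Testing against nonnegative smooth functions of $t$ bounds their mixed derivatives in $L^2$, and weak lower semicontinuity gives the conclusion. □

After adding a constant, Lemma 3 applies locally to any saddle function, with uniform bounds for uniformly bounded families. The curve $t\mapsto\varphi_s(\cdot,t)$ is continuous in $L^2(\ell,r)$, since the derivatives of convergent concave functions converge almost everywhere. It is therefore absolutely continuous, with square integrable derivative $\varphi_{st}$, on compact intervals.

**Proposition 3** *The diagram of a saddle function satisfies* (R) *and* (C).

**Proof:** Condition (R) follows from Lemma 1(ii). Suppose that $\varphi(\cdot,t_0)$ is not affine on $I$. Choose points of differentiability $\ell<r$ in $I$ and numbers $p,q$ with

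$$\varphi_s(\ell,t_0)>p>q>\varphi_s(r,t_0).$$

For $t$ near $t_0$, the right derivatives $\varphi_s^+$ satisfy the same inequalities. Put

$$u(t)(s)=\min\left\{1,\max\left\{0,\frac{p-\varphi_s^+(s,t)}{p-q}\right\}\right\}.$$

This function of $s$ is nondecreasing and right continuous, goes from $0$ to $1$, and is locally constant outside $X_t$. It is thus the distribution function of a probability measure on $[\ell,r]\cap X_t$. Its energy is finite because $\|u(t)-u(\tau)\|\le\|\varphi_s(\cdot,t)-\varphi_s(\cdot,\tau)\|/(p-q)$. □

For the converse we need a version of Lemma 1(i) in which a channel replaces the vertical segment. Given a vertical channel, every absolutely continuous function $h$ on $[\ell,r]$ satisfies

$$\int h\,d\mu_t=h(r)-\langle h',u(t)\rangle.\tag{3}$$

For a saddle function $\varphi$ defined near the frame, put

$$\Psi(t)=\int\varphi(\cdot,t)\,d\mu_t,\qquad \Phi(t)=\varphi_t(r,t)-\langle\varphi_{st}(\cdot,t),u(t)\rangle,$$

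the latter for almost every $t$. By (3), $\Psi$ is absolutely continuous and

$$\Psi'=\Phi-\langle\varphi_s,\dot u\rangle.\tag{4}$$

We say that $\varphi$ is *straight* along the channel if

$$\Phi'=-\langle\varphi_{st},\dot u\rangle\tag{5}$$

in the sense of distributions on $(t_-,t_+)$. This is a weak form of $\int\varphi_{tt}\,d\mu_t=0$. Condition (5) is linear and holds for biaffine functions. It is preserved by locally uniform limits of saddle functions, because by Lemma 3 the mixed derivatives then converge weakly in $L^2$ on the frame.

**Lemma 4** *Let $\varphi$ be a saddle function on $I\times J$ which is straight along a vertical channel with frame $[\ell,r]\times[t_-,t_+]\subset I\times J$. If $\varphi(\cdot,t_0)$ is affine for some $t_0\in(t_-,t_+)$, then $\varphi$ is biaffine on $I\times(t_-,t_+)$.*

**Proof:** The set of $t$ for which $\varphi(\cdot,t)$ is affine is closed in $J$. By connectedness, it suffices to prove that $\varphi$ is biaffine on $I\times(t_0-\varepsilon,t_0+\varepsilon)$ for some $\varepsilon>0$. We may assume that $t_0=0$ and $\varphi(\cdot,0)=0$. By (5), we may take $\Phi$ continuous.

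Let $q_\pm(s)=\lim_{t\to0\pm}\varphi(s,t)/t$. Then $q_+$ is concave, $q_-$ is convex, and $q_+\ge q_-$. The convergence is locally uniform on $I$, and $\|\varphi_s(\cdot,t)\|=O(|t|)$. By (4), $\Psi(t)/t\to\Phi(0)$ from both sides. Using (3) and the continuity of $u$, we get

$$\int q_+\,d\mu_0=\Phi(0)=\int q_-\,d\mu_0 .$$

The nonnegative concave function $q_+-q_-$ therefore vanishes at a point of $I$, and so everywhere. Hence $q_+=q_-$ is affine. Subtracting $t\,q_+(s)$, we may assume that $\varphi\ge0$, that $\varphi$ is nondecreasing in $t\ge0$, and that $\Phi(0)=0$.

Let $k,H,M$ be as in Lemma 3, let $e^2$ be the energy of the channel, and put $E(t)=\int_0^t\|\varphi_{st}\|^2$. By (5), $|\Phi(t)|\le e\sqrt{E(t)}$ for $t>0$. Since $H\ge0=H(0)$, we have $H'(t)\ge E(t)$ for almost every $t>0$, and so $\int_0^\tau E\le M^2k(\tau)^2$. Now (4), the monotonicity of $k$ and the Cauchy–Schwarz inequality yield

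$$k(\tau)\le\Psi(\tau)\le e\int_0^\tau\sqrt E\,dt+Mk(\tau)\int_0^\tau\|\dot u\|\,dt\le 2Me\sqrt\tau\,k(\tau).$$

Thus $k(\tau)=0$ for small $\tau>0$, and concavity gives $\varphi(\cdot,\tau)=0$ on $I$. Negative $\tau$ are treated by reflection. □

## 4 Prescribing the diagram

We begin with a discrete problem. Consider a grid $s_0<\dots<s_p$, $t_0<\dots<t_q$. A *grid function* is a continuous function on $[s_0,s_p]\times[t_0,t_q]$ that is biaffine on each rectangle of the grid. For a function $g$ on the nodes, put

$$\Delta_sg(s_i,t_j)=\frac{g(s_{i+1},t_j)-g(s_i,t_j)}{s_{i+1}-s_i}-\frac{g(s_i,t_j)-g(s_{i-1},t_j)}{s_i-s_{i-1}},$$

and define $\Delta_t$ likewise. A grid function is a saddle function if and only if $\Delta_sg\le0\le\Delta_tg$ wherever these are defined.

The system in the next lemma is the Dirichlet problem for a random walk of the kind studied by Kenyon and Sheffield [10]. What we need is that its solution is a saddle function, and we obtain this from a discrete form of Kato's inequality.

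**Lemma 5** *Label each interior node* h *or* v*, arbitrarily. Prescribe values at the boundary nodes that are concave along the horizontal sides and convex along the vertical sides. Then there is a saddle grid function $\varphi$ with these boundary values such that $\Delta_s\varphi=0$ at the* h*-nodes and $\Delta_t\varphi=0$ at the* v*-nodes.*

**Proof:** Let $\varphi$ solve this square linear system, and put $\alpha=-\Delta_s\varphi$ and $\beta=\Delta_t\varphi$. Since $\Delta_s$ and $\Delta_t$ commute, $\Delta_t\alpha+\Delta_s\beta=0$ at the interior nodes. Let $\alpha^-=\max\{-\alpha,0\}$ and $\beta^-=\max\{-\beta,0\}$. We claim that, at every interior node,

$$\Delta_t\alpha^-+\Delta_s\beta^-\ge0.\tag{6}$$

As $\alpha\beta=0$ at the node, there are two cases. If $\alpha,\beta\ge0$ there, both terms in (6) are nonnegative. If $\alpha,\beta\le0$ there, the terms are at least $-\Delta_t\alpha$ and $-\Delta_s\beta$, whose sum is zero.

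By hypothesis, $\alpha^-$ vanishes on the horizontal sides and $\beta^-$ on the vertical sides. Multiply (6) by $\omega=(s-s_0)(s_p-s)(t-t_0)(t_q-t)$ and sum by parts over the interior nodes:

$$0\le\sum\left(\alpha^-\Delta_t\omega+\beta^-\Delta_s\omega\right).$$

Since $\Delta_t\omega<0$ and $\Delta_s\omega<0$ at these nodes, $\alpha^-=\beta^-=0$. Thus every solution is a saddle function.

A saddle function with zero boundary values vanishes, as in Lemma 1(ii). The system is therefore nonsingular, and a solution exists. □

Now fix a box partition $\mathcal P$ of $\Omega$ and a rectangle $Q\Subset\Omega$. After an affine change of each parameter, $Q=(-1,1)^2$. Let $\widehat Q=(-2,2)^2$. Let $\mathcal S$ be the set of saddle functions $\varphi$ on $\widehat Q$, with $|\varphi|\le4$, that are biaffine on every cell of $\mathcal P|_Q$.

A finite family $\mathcal F$ of channels of $\mathcal P$ is *admissible* if its vertical frames lie in $(-1,1)\times(-2,2)$, its horizontal frames lie in $(-2,2)\times(-1,1)$, and no vertical frame meets a horizontal frame. We denote by $\mathcal S(\mathcal F)$ the set of members of $\mathcal S$ that are straight along all channels of $\mathcal F$.

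**Lemma 6** *If $\mathcal F$ is admissible, some $\varphi\in\mathcal S(\mathcal F)$ has the following property: every rectangle $R\subset\widehat Q$ that meets $Q$, and on which $\varphi$ is biaffine, is contained in $Q$.*

**Proof:** Let $\mathcal G$ consist of the segment cells of $\mathcal P|_Q$, together with the sides of the rectangles obtained by shrinking each rectangular cell about its center in the ratios $j/(j+1)$, $j\ge1$. No horizontal member of $\mathcal G$ meets a vertical one. By Lemma 1(ii), a saddle function that is affine on all members of $\mathcal G$ is biaffine on all cells.

Select finitely many members of $\mathcal G$. Take a grid on $\operatorname{cl}\widehat Q$ whose nodes include their endpoints, the corners of $Q$ and the corners of all frames. Give an interior node the label v in either of the following cases:

- it lies on a selected vertical segment;
- it lies in a vertical frame or in $\{|s|<1<|t|\}$, and on no selected horizontal segment.

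Label all other interior nodes h. By admissibility, the nodes described by the two symmetric conditions receive the label h.

Apply Lemma 5 with boundary values $t^2-s^2$. The resulting saddle function $\varphi$ satisfies $|\varphi|\le4$ and is affine on the selected segments.

We show that $\varphi$ is straight along each vertical channel of $\mathcal F$. By (3), $\Phi(t)=\int\varphi_t(\cdot,t)\,d\mu_t$. Between grid heights $\varphi_t$ does not depend on $t$, so (5) holds there. At a grid height $t_j\in(t_-,t_+)$, the jump of $\Phi$ is $\int\beta\,d\mu_{t_j}$, where $\beta$ is the piecewise affine interpolant of $\Delta_t\varphi(\cdot,t_j)$.

Let $s\in\operatorname{supp}\mu_{t_j}$. Since $s\in X_{t_j}$, the point $(s,t_j)$ lies on no selected horizontal segment. If it is a node, it has the label v. If it is not, its two neighboring nodes lie in the frame. They lie on no selected horizontal segment either, because these segments are open and end at nodes, so both have the label v. In either case $\beta(s)=0$. The jumps therefore vanish and (5) holds. Horizontal channels are symmetric.

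Let the mesh tend to zero and pass to a locally uniform limit along a subsequence. The limit retains the properties above. Because of the labels outside $Q$, it also satisfies:

$(*)$ For $|s|<1$, the function $\varphi(s,\cdot)$ is affine on $(1,2)$ and on $(-2,-1)$, with limit $4-s^2$ at $t=\pm2$. For $|t|<1$, the function $\varphi(\cdot,t)$ is affine on these intervals, with limit $t^2-4$ at $s=\pm2$.

The boundary values survive the limit because they can be recovered by extrapolation from two interior points. For the same reason, $(*)$ is a closed condition.

The saddle functions on $\widehat Q$ that are bounded by $4$, are straight along $\mathcal F$ and satisfy $(*)$ thus form a compact set for locally uniform convergence. We have shown that its closed subsets $\{\varphi\text{ is affine on }\sigma\}$, $\sigma\in\mathcal G$, have the finite intersection property. Hence some $\varphi\in\mathcal S(\mathcal F)$ satisfies $(*)$.

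Finally, suppose that $\varphi$ is biaffine on a rectangle $R$ that meets $Q$ and is not contained in it. Then $R$ meets one of the four regions described in $(*)$. Extrapolation shows that $4-s^2$ or $t^2-4$ is affine on an interval, which is false. □

**Lemma 7** *If $\mathcal P$ satisfies* (R) *and* (C)*, then some $\varphi\in\mathcal S$ has diagram $\mathcal P|_Q$ on $Q$.*

**Proof:** We first show that, for each broken segment $\sigma\subset Q$, some member of $\mathcal S$ is not affine on $\sigma$. Assume the contrary for some $\sigma$.

Call a rectangle $I\times J$, with $\sigma\subset I\times J\subset\widehat Q$, *forced* if there is an admissible family $\mathcal F$ such that:

- its vertical frames lie in $I\times\mathbb R$ and its horizontal frames lie in $\mathbb R\times J$;
- every member of $\mathcal S(\mathcal F)$ is biaffine on $I\times J$.

By Lemma 6, every forced rectangle lies in $Q$. By (C), a channel crosses $\sigma$, and we can shorten it so that its frame lies in $Q$. Lemma 4, applied to this channel, gives a forced rectangle $R_0$.

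Take forced rectangles $R_j=I_j\times(y_j,\bar y_j)\supset R_0$, with families $\mathcal F_j$, whose areas tend to the supremum of the areas of all forced rectangles containing $R_0$. We may assume that their corners converge to those of a rectangle $R=I\times(y,\bar y)$. Then $\sigma\subset R\subset Q$, so $R$ is not contained in a cell. By (R), it has a broken side. The four cases are alike, so suppose that it is the upper side.

By (C), there is a vertical channel with frame $[\ell,r]\times[\bar y-\varepsilon,\bar y+\varepsilon]$, where $[\ell,r]\subset I$ and $0<\varepsilon<1$. For large $j$ we have $[\ell,r]\subset I_j$ and $|\bar y_j-\bar y|<\varepsilon/2$. The horizontal frames of $\mathcal F_j$ are finitely many compact sets lying strictly below the height $\bar y_j$. Choose a height $\tau$ above all of them, with $\max\{y_j,\bar y-\varepsilon\}<\tau<\bar y_j$.

Add to $\mathcal F_j$ the restriction of the channel to $[\tau,\bar y+\varepsilon]$. The new family $\mathcal F$ is admissible. Every member of $\mathcal S(\mathcal F)$ is biaffine on $R_j$ and hence, by Lemma 4, on $I_j\times(\tau,\bar y+\varepsilon)$. These two rectangles overlap, so $I_j\times(y_j,\bar y+\varepsilon)$ is forced. Its area exceeds that of $R_j$ by at least $(r-\ell)\varepsilon/2$. For large $j$ this contradicts the choice of the $R_j$.

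Now let $\{\varphi_j\}_{j\ge1}$ be dense in $\mathcal S$ for locally uniform convergence, and put $\varphi=\sum_j2^{-j}\varphi_j\in\mathcal S$. On a given segment the summands are all concave or all convex. So if $\varphi$ is affine on the segment, then every $\varphi_j$ is, and therefore every member of $\mathcal S$ is. Hence $\varphi$ is affine exactly on the unbroken segments of $Q$. □

**Proposition 4** *For an arbitrary box partition $\mathcal P$ of a rectangle $\Omega$, the following statements are equivalent:*

(i) *For every rectangle $Q\Subset\Omega$, there is an LSIP problem with a slice (1), of $v^P$ or of $v^D$, that is finite on $Q$ and has diagram $\mathcal P|_Q$.*

(ii) *For every rectangle $Q\Subset\Omega$, there is such a problem with two variables, a compact index set and continuous data. For all $(s,t)\in Q$ it has a Slater point, it and its dual are solvable, and there is no duality gap.*

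(iii) *$\mathcal P$ satisfies* (R) *and* (C).

**Proof:** Clearly (ii) implies (i). The closure of any rectangle $R\Subset\Omega$ lies in some $Q\Subset\Omega$, and every broken segment has a broken subsegment lying in some $Q\Subset\Omega$. Hence (i) implies (iii), by Proposition 3.

Assume (iii), normalize $Q$ as above, and take $\varphi$ from Lemma 7. Let $\Lambda$ be a Lipschitz constant of $\varphi$ on $\operatorname{cl}Q$, and define the compact set

$$T=\{(\xi,\eta,\kappa):\ |\xi|\le1,\ |\eta|\le\Lambda+4,\ |\kappa|\le\Lambda,\ \ \eta+\tau\kappa\le\varphi(\xi,\tau)\text{ for all }|\tau|\le1\}.$$

Consider the problem

$$\text{Inf}\ \ x_1+sx_2\quad\text{s.t.}\quad x_1+\xi x_2\ge\eta+t\kappa,\quad(\xi,\eta,\kappa)\in T.\tag{7}$$

Let $(s,t)\in Q$. By convexity, the maximum of the right-hand side for fixed $\xi$ is attained and equals $\varphi(\xi,t)$. The feasible points are therefore the affine majorants of $\varphi(\cdot,t)$ on $[-1,1]$.

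A tangent line at $s$ gives a feasible point with value $\varphi(s,t)$. A unit mass on an index $(s,\eta,\kappa)$ with $\eta+t\kappa=\varphi(s,t)$ is dual feasible and has the same value. Both problems are thus solvable, with value $\varphi(s,t)$. Any point $(x_1,0)$ with $x_1$ large is a Slater point. □

**Corollary 1** *Suppose that every point of $\Omega$ lies in a rectangle on which the trace of $\mathcal P$ is the diagram of a saddle function. Then statement* (i) *of Proposition 4 holds if and only if* (R) *holds.*

**Proof:** A broken segment contains a point such that all subsegments containing that point are broken. Proposition 3, applied near this point, gives (C). □

Thus (R) is the only global obstruction. The next example shows that the metric nature of (C) is unavoidable.

**Example 1** For $p\ge2$, let $\mathcal P_p$ be the partition of $\mathbb R^2$ into the points of the horn

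$$Y_p=\{(s,t):\ t^2\le s\le t^2+|t|^p\}$$

and the horizontal half-lines to its left and to its right. We show that *$\mathcal P_p$ is realizable, in the sense of Proposition 4, if and only if $p<3$.*

All vertical segments are broken, so (R) holds vacuously. Constant channels cross all vertical segments, and all broken horizontal segments at heights $t\ne0$. Only the horizontal segments through the origin remain.

Let $\mu_t$ be uniform on $X_t=[t^2,t^2+|t|^p]$, with $\mu_0=\delta_0$. Then $u$ is continuous, and $\|\dot u(t)\|^2\le(2+p)^2|t|^{2-p}$ for $0<|t|\le1$. This gives a channel when $p<3$.

Conversely, consider any channel crossing such a segment, and let $m(t)\in X_t$ be the mean of $\mu_t$. Since $\dot u(t)$ vanishes outside $X_t$, (3) gives $|m'(t)|\le|t|^{p/2}\|\dot u(t)\|$. For small $\tau>0$ we have $m(2\tau)-m(\tau)\ge2\tau^2$, whence

$$\int_\tau^{2\tau}\|\dot u\|^2\,dt\ge2^{2-p}\tau^{3-p}.$$

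The left-hand side tends to zero with $\tau$, so $p<3$.

Yet all these partitions agree up to monotone rescalings of the parameters. Indeed, the maps $g_p(s)=s+s^{p/2}$ are homeomorphisms of $[0,\infty)$ that move every positive point to the right. Given $p,q\ge2$, map $[1,g_p(1)]$ increasingly onto $[1,g_q(1)]$ and extend by iteration to an increasing homeomorphism $h$ of $[0,\infty)$ with $h\circ g_p=g_q\circ h$. Put $h(s)=s$ for $s<0$. Then

$$(s,t)\mapsto\left(h(s),\ \operatorname{sign}(t)\sqrt{h(t^2)}\right)$$

carries $\mathcal P_p$ onto $\mathcal P_q$.

## 5 Finite diagrams and optimal partitions

For finite partitions the energy condition becomes combinatorial, and the whole rectangle can be realized at once.

**Proposition 5** *For a finite box partition $\mathcal P$ of a bounded rectangle $Q$, the following statements are equivalent:*

(i) *$\mathcal P$ is the diagram of a slice of an LSIP problem that is finite on $Q$.*

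(ii) *There is an LP problem in two variables, with data $(c+sd,b+tf)$ and finite value on $Q$, whose regions of constant maximal optimal partition in $Q$ are the cells of $\mathcal P$.*

(iii) *$\mathcal P$ satisfies* (R)*, and every point cell is an endpoint of four segment cells.*

**Proof:** By Proposition 2, (ii) implies (i).

Assume (i). Proposition 3 gives (R) and (C). Let $(s_0,t_0)$ be a point cell. The union of the sets $X_t$ is finite, so a channel crossing a short horizontal segment through this point has $\mu_t=\delta_{s_0}$. By finiteness, the points just above and just below $(s_0,t_0)$ lie in vertical segment cells. The symmetric argument gives two horizontal ones, which proves (iii).

Assume (iii). Prolong to infinity, in the corresponding directions, the cells that reach the boundary of $Q$. The resulting partition of $\mathbb R^2$ has trace $\mathcal P$ on $Q$. It is the image of $\mathcal P$ under an increasing homeomorphism in each coordinate, so it satisfies (R). It satisfies (C) with constant channels, by the condition on point cells.

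Lemma 7 gives a saddle function $\varphi$ with diagram $\mathcal P$. On $\operatorname{cl}Q$ it is a grid function, since it is continuous and the cells are finitely many. In (7) it then suffices to let $\xi$ range over the grid abscissas, and $\eta+t\kappa$ over the affine pieces of $\varphi(\xi,\cdot)$. This gives an LP problem, and Proposition 2 yields (ii). □

One may prefer to prescribe only the two-dimensional regions. Given a finite tiling of a bounded rectangle $Q$ by rectangles, its *walls* are the maximal segments in $Q$ contained in the union of the boundaries of the tiles. We define *anchored* walls recursively: a wall is anchored if it has an endpoint on the boundary of $Q$, or if it meets the closure of an anchored wall.

**Corollary 2** *The tiles are the two-dimensional invariancy regions in $Q$ of some LP problem with data $(c+sd,b+tf)$ and finite value on $Q$ if and only if every wall is anchored.*

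**Proof:** Suppose that all walls are anchored. Take as cells the tiles, the points where two walls cross, and the pieces into which these points cut the walls. The condition on point cells in Proposition 5(iii) holds.

Let $R\Subset Q$ have no broken side. No wall crosses a side of $R$, so every wall that meets $R$ is contained in $R$. Such a wall does not reach the boundary of $Q$, and any wall whose closure meets it also meets $R$. By induction, no wall meeting $R$ is anchored. Hence no wall meets $R$, and $R$ lies in a tile. Thus (R) holds, and Proposition 5 applies.

Conversely, let a slice $\varphi$ realize the tiling, and suppose that a wall $\gamma$ is not anchored. Each endpoint of an anchored wall lies on the boundary of $Q$ or in the interior of a perpendicular anchored wall. The anchored walls therefore cut $Q$ into regions without reflex corners, that is, into rectangles. One of these, $R$, contains $\gamma$.

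The walls that meet $R$ are not anchored, so they stay in $R$ and do not reach the boundary of $Q$. Move slightly inward those sides of $R$ that lie on the boundary of $Q$. The resulting rectangle still contains $\gamma$, and none of its sides meets a perpendicular wall. Each point of these sides thus lies in a tile or in a parallel side of a tile, so $\varphi$ is affine on each side. By Lemma 1(ii), $\varphi$ is biaffine across $\gamma$. Two different tiles then lie in one cell, which contradicts Proposition 2. □

**Example 2** The pinwheel, in which four rectangles surround a central one, is realizable in all proportions, since each of its walls reaches the boundary. The tiling shaped like the letter H, with two vertical walls of full height joined by one horizontal wall, is never realizable, since the horizontal wall is not anchored.

The finite case is related to the theory of three-dimensional polytopes, since conjugation in $s$ turns a saddle grid function into a convex polyhedral function. Its classical relatives are the correspondence between rectangle tilings and electrical networks [3], Tutte's embedding theorem [14], and the characterization of the linear orientations of graphs of 3-polytopes [11]. None of these is used above.

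## 6 Conclusions

Linearity cones extend to simultaneous perturbations of the cost and the RHS, for the primal and the dual value of any LSIP problem. For one cost parameter and one RHS parameter, the partitions that they induce are described as follows.

1. Finite partitions of a bounded rectangle. Realizability depends only on how the cells touch one another, and an LP problem in two variables reproduces the cells with their exact coordinates. This contrasts with the case of two cost parameters, where the partitions are the regular subdivisions and regularity depends on the coordinates [4].

2. Arbitrary partitions. Conditions (R) and (C) are necessary and sufficient for realizability on all relatively compact subrectangles. By Example 1, they cannot be replaced by conditions that are invariant under monotone rescalings of the parameters.

In Proposition 4 the problem may depend on the subrectangle. We have not determined when a single problem realizes an infinite partition on all of $\Omega$, nor which partitions occur with more than two parameters.
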